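\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Limiting moments of the search cost for the move-to-front rule\\
when only the low-dimensional marginals are stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A list of $n$ items is updated by the move-to-front rule, and the request probabilities are the normalized increments of a nondecreasing process over $n$ equal subintervals of $[0,1]$. For the $\gamma$-stable subordinator, Leisen, Lijoi and Paroissin \cite{llp} showed that the $k$-th moment of the stationary search cost diverges with $n$ if $\gamma\ge 1/(k+1)$, and has an explicit finite limit otherwise. We determine how much of this remains true for processes that share only their $d$-dimensional marginals with the subordinator. For every integer $k\ge1$, the smallest sufficient $d$ is $2$ for the divergence, $k+1$ for the existence of a finite limit, and $2k+3$ for its value. In particular, for each $\gamma<1/(k+1)$ we construct a process with stable $k$-dimensional marginals, and with a law equivalent to the stable one, for which the $k$-th moment grows at least like a power of $n$.

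\medskip\noindent
\textbf{Keywords} problem of heaps $\cdot$ stable subordinator $\cdot$ prescribed marginals $\cdot$ random discrete distribution

\noindent
\textbf{Mathematics Subject Classification} 60G57 $\cdot$ 60G52 $\cdot$ 60G55
\end{abstract}

\section{Introduction}

The problem of heaps goes back to Tsetlin \cite{tsetlin} and McCabe \cite{mccabe}. Items labelled $1,\ldots,n$ are kept in a list and are requested independently, item $i$ with probability $p_i$. After each request the item is put at the front, and the others keep their relative order. The stationary search cost $S_n$ is the number of items that precede the requested one when the list is in equilibrium.

Kingman \cite{kingman} took the $p_i$ to be random. When they are the normalized increments of a $\gamma$-stable subordinator, he found that $\E[S_n]$ tends to $\gamma/(1-2\gamma)$ for $\gamma<1/2$, and to infinity otherwise. Lijoi and Pr\"unster \cite{lp} computed the mean for a general subordinator, and Barrera and Paroissin \cite{bp} obtained the Laplace transform of $S_n$ for independent weights. Leisen, Lijoi and Paroissin \cite{llp} then treated all integer moments in the stable case. Their theorem makes three assertions: $\E[S_n^k]$ diverges when $\gamma\ge1/(k+1)$; it has a finite limit when $\gamma<1/(k+1)$; and this limit is an explicit rational function of $\gamma$.

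Kume, Leisen and Lijoi \cite{kll} later gave a moment formula for general subordinators, under an integrability condition. They found the same threshold $1/(k+1)$ for the generalized gamma and the two-parameter Poisson--Dirichlet models. All these computations use independence of the weights, possibly conditional on a mixing variable. Barrera and Fontbona \cite{bf} assume instead a law of large numbers for the weights, but their regime excludes the stable case.

Here we ask how far the hypothesis of \cite{llp} can be weakened. We drop independence of the increments and assume only that the values of the process at any $d$ times have the same joint law as for the stable subordinator. We show that each of the three assertions has its own critical dimension: $d=2$ for the divergence, $d=k+1$ for the finite limit, and $d=2k+3$ for the value. In each case, and for every $\gamma$ in the relevant range, we give a counterexample in the dimension just below.

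Most of the work concerns the dimension $k+1$. The $k$-th moment is a sum of terms involving up to $2k+3$ values of the process, so its finiteness cannot be read off term by term. We deduce it from a bound on the covering numbers of the range of the process. For the counterexample we insert, with small probability, a long staircase of small jumps. We then cancel its effect on all $k$-dimensional marginals exactly, by a correction in which at most $k$ jumps are inserted at a time.

Section~2 describes the model and the standard tools we need. Section~3 contains the bounds and the examples, which are collected in Theorem~\ref{thm:main}.

\section{The weak $\gamma$-stable model}

Fix $\gamma\in(0,1)$ and let $\sigma$ be the subordinator with $\E[\edr^{-s\sigma_t}]=\exp\{-ts^\gamma\}$. Its L\'evy density is
\[
\nu(y)=\frac{\gamma}{\Gamma(1-\gamma)}\,y^{-1-\gamma},\qquad y>0 .
\]
For an integer $d\ge1$, let $\W_d$ be the class of nondecreasing right-continuous processes $\xi=\{\xi_t:t\in[0,1]\}$ such that
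\[
(\xi_{t_1},\ldots,\xi_{t_d})\ \text{ has the law of }\ (\sigma_{t_1},\ldots,\sigma_{t_d})
\qquad\text{for all } t_1,\ldots,t_d\in[0,1].
\]
We use the same symbol for the set of their laws. The classes $\W_d$ decrease with $d$ and are closed under countable mixtures. The weights and the request probabilities are
\[
w_i=\xi_{i/n}-\xi_{(i-1)/n},\qquad p_i=w_i/\xi_1,\qquad i=1,\ldots,n,
\]
and we call $((i-1)/n,i/n]$ the cell of item $i$. Given the weights, the stationary list is sorted by increasing $E_i/w_i$, where the $E_i$ are independent standard exponential variables. Equivalently, it is sorted by the time since the last request; see \cite{donnelly,fh}. Items of weight zero, which can occur only for $d=1$, stay at the back and play no role. Unless stated otherwise, expectations include the randomness of $\xi$.

The definition of $\W_d$ follows F\"ollmer, Wu and Yor \cite{fwy}, who constructed \emph{weak Brownian motions} of every order. Sz\'asz \cite{szasz} gave examples of a similar kind for the Poisson process. For other data structures, P\u{a}tra\c{s}cu and Thorup \cite{pt} studied the related question of how much independence a bound on the expected cost requires.

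We use three standard facts about $\sigma$. First, $\sigma_t$ has the law of $t^{1/\gamma}\sigma_1$, one has $\E[\sigma_1^b]<\infty$ for every real $b<\gamma$, and Markov's inequality applied to $1-\edr^{-\sigma_t/x}$ gives
\begin{equation}\label{eq:tail}
\PP(\sigma_t\ge x)\le 2t\,x^{-\gamma}.
\end{equation}

Second, let $\tau$ be the first passage time of $\sigma$ over a level $x$ above its starting point. Then $\sigma_{\tau-}<x<\sigma_\tau$ almost surely. By the compensation formula, the conditional density of $\sigma_\tau$ given $(\tau,\sigma_{\tau-})$ is proportional to $\nu(u-\sigma_{\tau-})$ on $u>x$; see \cite[Chapter~III]{bertoin}. We only need that this density is decreasing.

Third, identify a pure-jump path with the set $\omega$ of its jumps $(t,y)$. The law $\Pi$ of $\sigma$ on $[0,1]$ is then that of a Poisson process with intensity $\ddr t\,\nu(y)\ddr y$. Let $\Pi_G$ be the restriction of $\Pi$ to an event $G$, and let $*$ denote convolution with respect to addition of paths. Let $\Theta$ be a finite signed measure on paths with a bounded number of jumps. Suppose that its part on paths with exactly $l$ jumps has density $\theta_l$ with respect to $\prod_{j=1}^l\ddr t_j\,\nu(y_j)\ddr y_j$ on $t_1<\cdots<t_l$. The multivariate Mecke formula \cite[Theorem~4.4]{lastpenrose} gives
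\begin{equation}\label{eq:mecke}
\frac{\ddr(\Pi_G*\Theta)}{\ddr\Pi}(\omega)
=\sum_{l\ge0}\ \sum_{\omega'\subset\omega,\ |\omega'|=l}\theta_l(\omega')\,\one_G(\omega\setminus\omega').
\end{equation}
Note also that if the $d$-dimensional marginals of $\Theta$ vanish, so do those of $\Pi_G*\Theta$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on fixed parameters such as $\gamma$, $d$ and $k$, and never on $n$ or on the scale under consideration.

\section{Moments of the stationary search cost}

We start from the result that we wish to extend. Let $a_l^{(k)}$ denote the Stirling numbers of the second kind, and put $(x)_l=\Gamma(x+l)/\Gamma(x)$.

\begin{thm}[Leisen, Lijoi and Paroissin \cite{llp}]\label{thm:llp}
Let $\xi=\sigma$ and let $k\ge1$ be an integer. If $\gamma\ge1/(k+1)$, then $\E[S_n^k]\to\infty$. If $\gamma<1/(k+1)$, then
\[
\lim_{n\to\infty}\E[S_n^k]=\mu_k:=\sum_{l=1}^k a_l^{(k)}\frac{(l!)^2}{(\frac1\gamma-l-1)_l}.
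\]
\end{thm}

For bounds on the moments it is enough to know the ranked probabilities $p_{(1)}\ge\cdots\ge p_{(n)}$ through their tails $r_m=\sum_{j>m}p_{(j)}$. The upper bound in the next lemma is a stationary version of the paging bound of Sleator and Tarjan \cite{st}.

\begin{lem}\label{lem:static}
For every integer $m\ge1$ and every real $q>0$,
\[
\PP(S_n\ge m\mid\xi)\ge r_m,\qquad \PP(S_n\ge2m\mid\xi)\le2r_m,\qquad
\E[S_n^q\mid\xi]\le2^{q+1}\sum_{j=1}^n j^q\,p_{(j)}.
\]
\end{lem}

\begin{proof}
The first $m$ items of any list have total probability at most $1-r_m$, which gives the first bound. Let $A$ consist of the $m$ most popular items. If $S_n\ge2m$, then either the requested item is outside $A$, or it is in $A$ and is preceded by at least $m$ items outside $A$. Item $j$ precedes item $i$ with probability $p_j/(p_i+p_j)$. By Markov's inequality,
\[
\PP(S_n\ge2m\mid\xi)\le r_m+\frac1m\sum_{i\in A}\sum_{j\notin A}\frac{p_ip_j}{p_i+p_j}\le2r_m .
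\]
If $J$ is the popularity rank of the requested item, this says that the tail of $\lfloor S_n/2\rfloor$ is at most twice the tail of $J-1$. Since $S_n\le2\lfloor S_n/2\rfloor+1$, we get $\E[S_n^q\mid\xi]\le2\,\E[(2J-1)^q\mid\xi]$.
\end{proof}

This already settles the divergence.

\begin{prop}\label{prop:div}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\xi\in\W_2$, then $\PP(S_n\ge m)\ge c\,m^{1-1/\gamma}$ for all integers $1\le m\le n/4$.
\item[(ii)] There is $\xi\in\W_1$ such that $\PP(S_n\ge m)\le C\edr^{-cm}$ for all $m$ and $n$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Form $4m$ disjoint blocks of $\lfloor n/(4m)\rfloor$ consecutive items. The total weight of a block has the law of $\sigma_t$ for some $t\ge1/(8m)$. Choose $a>0$ with $\PP(\sigma_1<a)\le1/8$ and $\PP(\sigma_1>1/a)\le1/4$. The expected number of blocks of weight less than $a(8m)^{-1/\gamma}$ is at most $m/2$. Hence, with probability at least $1/2$, there are at most $2m$ such blocks and $\xi_1\le1/a$. The $m$ most popular items meet at most $m$ blocks, so on this event $r_m\ge a^2m(8m)^{-1/\gamma}$. Now apply Lemma~\ref{lem:static}.

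(ii) Put $b=(1-\gamma)/\gamma$. By Kanter's representation \cite{kanter}, $\sigma_1$ has the law of $ZE^{-b}$, where $E$ is standard exponential and $Z>0$ is independent of $E$. Take a Poisson process of unit intensity on $(0,1]\times(0,\infty)$, independent of $Z$. Let $V(u)$ be the least ordinate among its points with abscissa at most $u$, and set
\[
\xi_0=0,\qquad \xi_t=Z\,V\big(t^{1/(1-\gamma)}\big)^{-b}\quad(0<t\le1).
\]
Since $V(u)$ has the law of $E/u$, the variable $\xi_t$ has the law of $t^{1/\gamma}\sigma_1$. Thus $\xi\in\W_1$.

Let $v_0<v_1<\cdots$ be the values of $V(u)$ as $u$ decreases from $1$. Each corresponds to the lowest point to the left of the previous one. Therefore $v_0=E_0$ and $v_m-v_{m-1}=E_m/(U_1\cdots U_m)$, with independent standard exponential $E_i$ and uniform $U_i$. The last $m$ jumps of $\xi$ lie in at most $m$ cells and carry all the weight except $Zv_m^{-b}$. With $b'=\min\{b,1/2\}$ we obtain
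\[
\E[r_m]\le\E\big[(v_0/v_m)^{b'}\big]\le\E\big[(E_0U_1\cdots U_m/E_m)^{b'}\big]=C(1+b')^{-m}.
\]
Lemma~\ref{lem:static} completes the proof.
\end{proof}

We turn to upper bounds. For $x>0$ let $L(x)=\inf\{t\in[0,1]:\xi_t\ge x\}$, with $\inf\emptyset=\infty$. For $t\in[0,1]$ we have $L(x)\le t$ if and only if $\xi_t\ge x$. Hence the law of $(L(x_1),\ldots,L(x_d))$ is the same for all $\xi\in\W_d$. This allows us to bound the probability that $\xi$ passes $d$ levels at distinct but nearby times.

\begin{lem}\label{lem:passage}
Let $d\ge2$, $\xi\in\W_d$ and $\delta,\varepsilon>0$. Let $0<x_1<\cdots<x_d$ have gaps at least $\delta$, and put $\lambda=2\varepsilon\delta^{-\gamma}/(1-\gamma)$. Then
\[
\PP\big(L(x_1)<\cdots<L(x_d)\le\min\{1,L(x_1)+\varepsilon\}\big)
\le\lambda^{d-1}\,\PP\big(\sigma_t\in[x_1,x_2)\text{ for some }t\le1\big).
\]
\end{lem}

\begin{proof}
We may take $\xi=\sigma$. Let $\tau_i$ be the first passage time of $\sigma$ over $x_i$, with time running over $[0,\infty)$, and let $\PP_z$ refer to $\sigma$ started at $z$. Let $H_i$ be the event that $0<\tau_{l+1}-\tau_l\le\varepsilon$ for $i\le l<d$. We show by downward induction that, for $1\le i<d$, $z<x_i$ and $t>0$,
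\begin{equation}\label{eq:induction}
\PP_z(\tau_i\le t,\ H_i)\le\lambda^{d-i}\,\PP_z(\tau_i\le t,\ \sigma_{\tau_i}<x_{i+1}).
\end{equation}
For $u<x_{i+1}$, the induction hypothesis and \eqref{eq:tail} give
\[
\PP_u(\tau_{i+1}\le\varepsilon,\ H_{i+1})\le\lambda^{d-i-1}\,2\varepsilon\,(x_{i+1}-u)^{-\gamma}.
\]
When $i+1=d$ this follows from \eqref{eq:tail} alone. On $H_i$ we have $\sigma_{\tau_i}<x_{i+1}$. By the strong Markov property, the left side of \eqref{eq:induction} is therefore at most
\[
2\varepsilon\lambda^{d-i-1}\,\E_z\big[(x_{i+1}-\sigma_{\tau_i})^{-\gamma};\ \tau_i\le t,\ \sigma_{\tau_i}<x_{i+1}\big].
\]
Given $(\tau_i,\sigma_{\tau_i-})$ and the event $\sigma_{\tau_i}<x_{i+1}$, the density of $\sigma_{\tau_i}$ on $(x_i,x_{i+1})$ is decreasing. The function $u\mapsto(x_{i+1}-u)^{-\gamma}$ is increasing. Its conditional mean is thus at most its uniform average on this interval, which is at most $\delta^{-\gamma}/(1-\gamma)$. This proves \eqref{eq:induction}. The lemma is the case $i=1$, $z=0$, $t=1$.
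\end{proof}

\begin{prop}\label{prop:upper}
Let $d\ge2$ and $0<q<(1-\gamma)\min\{d,1/\gamma\}$. For every $\xi\in\W_d$, the sequence $\E[S_n^q]$ converges and is bounded by a constant depending only on $\gamma$, $d$ and $q$.
\end{prop}

\begin{proof}
Fix an integer $B$ with $B^\gamma>d^{\,d}$. For $j\in\mathbb Z$, a box of level $j$ is an interval $[i\delta,(i+1)\delta)$ with $\delta=B^{-j}$ and $i=0,1,\ldots$ It is occupied if it meets the range $\{\xi_t:0\le t\le1\}$. Let $K_j$ be the number of occupied boxes of level $j$. We first prove that, for $1\le\beta<d$,
\begin{equation}\label{eq:cover}
\E[K_j^\beta]^{1/\beta}\le C\,B^{j\gamma},\qquad j\ge0 .
\end{equation}

For the subordinator itself, cut the path at its jumps larger than $\delta$. A piece that rises by $h$ meets at most $h/\delta+2$ boxes, and the first piece at most $h/\delta+1$. Hence, for every $j\in\mathbb Z$,
\begin{equation}\label{eq:coverstable}
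\E_\Pi[K_j-1]\le2\int_0^\infty\min\{1,y/\delta\}\,\nu(y)\,\ddr y=C\delta^{-\gamma}.
\end{equation}

Return to $\xi\in\W_d$, and discard the box of level $j$ that contains $0$. Inside each box of level $j-1$, split the remaining occupied boxes of level $j$, from left to right, into groups of $d$, with at most $d-1$ left over. If $R_j$ is the total number of groups, then
\begin{equation}\label{eq:recursion}
K_j\le dK_{j-1}+dR_j .
\end{equation}
The left endpoints $x_1<\cdots<x_d$ of the boxes in a group are positive multiples of $\delta$ with $x_d-x_1<B\delta$. Call any such tuple admissible. Since the boxes of a group are occupied, $L(x_1)<\cdots<L(x_d)\le1$. The intervals $[L(x_1),L(x_d)]$ of different groups do not overlap. Consequently, if $R_j\ge m$ for a real $m>0$, then at least $m/2$ admissible tuples satisfy the event of Lemma~\ref{lem:passage} with $\varepsilon=2/m$.

A given box of level $j$ is contained in $[x_1,x_2)$ for at most $B^d$ admissible tuples, and the box containing $0$ for none. Markov's inequality, Lemma~\ref{lem:passage} and \eqref{eq:coverstable} give
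\[
\PP(R_j\ge m)\le\frac2m\left(\frac{4\delta^{-\gamma}}{(1-\gamma)m}\right)^{d-1}B^d\,\E_\Pi[K_j-1]
\le C\left(\frac{B^{j\gamma}}m\right)^d .
\]
Thus $\E[R_j^\beta]^{1/\beta}\le CB^{j\gamma}$ for all $j\in\mathbb Z$.

Let $j_0$ be the largest integer $j\le0$ with $B^{-j}>\xi_1$, so that $K_{j_0}=1$. Iterating \eqref{eq:recursion}, we find for $j\ge0$ that
\[
K_j\le d^{\,j-j_0}+\sum_{i\le j}d^{\,j-i+1}R_i,
\qquad\text{where}\quad d^{-j_0}\le d\max\{1,\xi_1\}^{\log_Bd}.
\]
The choice of $B$ ensures that $\beta\log_Bd<\gamma$ and $d<B^\gamma$. Minkowski's inequality now yields \eqref{eq:cover}.

We next bound the moment. The assumption on $q$ allows us to choose
\[
\max\Big\{1,\frac q{1-\gamma}\Big\}<\beta<\min\{d,q+1\}.
\]
Let $N_j$ be the number of weights $w_i$ larger than $B^{-j}$. The corresponding values $\xi_{i/n}$ lie in distinct boxes of level $j$, so $N_j\le K_j$. Also $N_j\le B^j\xi_1$. At most $N_j$ items have weight in $(B^{-j},B^{1-j}]$, and each has rank at most $N_j$. Therefore
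\begin{equation}\label{eq:pathwise}
\sum_{i=1}^n i^qp_{(i)}\le N_0^q+\sum_{j\ge1}\frac{B^{1-j}N_j^{q+1}}{\xi_1}
\le K_0^q+B\,\xi_1^{\,q-\beta}\sum_{j\ge1}B^{j(q-\beta)}K_j^\beta .
\end{equation}
All negative moments of $\xi_1$ are finite. By H\"older's inequality and \eqref{eq:cover}, used with an exponent between $\beta$ and $d$, we have $\E[\xi_1^{\,q-\beta}K_j^\beta]\le CB^{j\gamma\beta}$. Since $q<(1-\gamma)\beta$, the right side of \eqref{eq:pathwise} has expectation at most $C$. Lemma~\ref{lem:static} gives $\E[S_n^q]\le C$.

It remains to prove convergence. Given $\xi$, let $U_0,U_1,\ldots$ be independent and uniform on $(0,\xi_1)$. For every $n$, let the request made $i$ steps ago be the item whose cell contains $L(U_i)$. This item has the correct law, and $S_n$ is the number of distinct items requested between the present request and the previous request for the same item.

The closure of the range of $\xi$ has Lebesgue measure at most $B^{-j}K_j$ for every $j$, hence zero by \eqref{eq:cover}. So $U_0$ almost surely lies in an open interval on which $L$ is constant, and $I=\min\{i\ge1:L(U_i)=L(U_0)\}$ is finite. For all large $n$, $S_n$ equals the number of distinct values among $L(U_1),\ldots,L(U_{I-1})$. Thus $S_n$ converges almost surely. The moment bound for an exponent slightly larger than $q$ shows that $S_n^q$ is uniformly integrable.
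\end{proof}

If $\gamma<1/(k+1)$, then $k<(1-\gamma)(k+1)$, so Proposition~\ref{prop:upper} applies with $q=k$ and $d=k+1$. We now show that $d=k$ is not enough. The construction rests on an inclusion--exclusion identity: observed at $k$ times, a staircase with any number of steps agrees with a signed combination of paths with at most $k$ jumps.

Let $0<T_1<\cdots<T_N\le1$ and $0=z_0<z_1<\cdots<z_N$. For $A\subset\{1,\ldots,N\}$ and $e\in\{0,1\}^A$, put $|e|=\sum_ae_a$ and
\[
f(t)=\max\{z_a:T_a\le t\},\qquad f_{A,e}(t)=\max\{z_{a-e_a}:a\in A,\ T_a\le t\},
\]
with $\max\emptyset=0$.

\begin{lem}\label{lem:stair}
If a functional $F$ depends on a path only through its values at $k$ fixed times, then
\[
F(f)=\sum_{|A|\le k}\ \sum_{e\in\{0,1\}^A}(-1)^{|e|}F(f_{A,e}).
\]
\end{lem}

\begin{proof}
A finite signed measure on $[0,\infty)^k$ is determined by its distribution function. So it suffices to take $F(v)=\prod_{j=1}^k\one\{v(t_j)\le x_j\}$ with $x_j\ge0$. Then $F(0)=1$ and $F(\max\{v,v'\})=F(v)F(v')$. Put
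\[
u_a=F(z_a\one_{[T_a,1]}),\qquad u'_a=F(z_{a-1}\one_{[T_a,1]}),\qquad D_a=u_a-u'_a\in\{0,-1\}.
\]
The inner sum in the statement equals $\prod_{a\in A}D_a$. If $D_a\ne0$, then $z_{a-1}\le x_j<z_a$ for some $j$. Hence at most $k$ of the $D_a$ are nonzero, and the right side equals $\prod_{a=1}^N(1+D_a)$.

If $F(f)=1$, all the $D_a$ vanish and the product is $1$. If $F(f)=0$, let $a$ be the least index with $u_a=0$. Then $u'_a=1$, because $u'_a\ge u_{a-1}$ when $a>1$ and $u'_1=F(0)$. So $D_a=-1$ and the product is $0$.
\end{proof}

The identity has about $N^k$ terms. Without cancellation among them, we could only afford a staircase with probability of order $N^{-k}$, and this would add a bounded amount to the $k$-th moment. We gain a power of $N$ by making the levels $z_a$ random.

\begin{prop}\label{prop:example}
Let $k\ge1$, $\gamma<1/2$ and $0<\rho<\gamma/2$. There is a law in $\W_k$, equivalent to $\Pi$, under which $\E[S_n^k]\ge n^\rho$ for all large $n$.
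\end{prop}

\begin{proof}
Choose $\kappa<1$ so close to $1$ that
\[
\alpha:=\gamma/\kappa<1/2\qquad\text{and}\qquad\rho':=\alpha/2+1-1/\kappa>\rho .
\]
Let $N$ be a multiple of $8$ and put $\delta=N^{-1/\kappa}$. Take $z_a=\eta_{a/N}$, where $\eta$ is a $\kappa$-stable subordinator. Take $T_a$ uniform on $I_a=((a-1)/N,a/N]$, independently of each other and of $\eta$. Define
\[
\Lambda=\operatorname{law}(f),\qquad
\Theta=\sum_{|A|\le k}\ \sum_{e\in\{0,1\}^A}(-1)^{|e|}\operatorname{law}(f_{A,e}).
\]
By Lemma~\ref{lem:stair}, the $k$-dimensional marginals of $\Lambda-\Theta$ vanish.

\smallskip\noindent
\emph{Estimates for stable densities.}
Let $s_u$ be the density of $\eta_u$, so that $s_u(y)=u^{-1/\kappa}s_1(yu^{-1/\kappa})$. The function $s_1$ is smooth on $\mathbb R$, and its convergent expansion in the powers $x^{-1-i\kappa}$, $i\ge1$, shows that $s_1(x)+x|s_1'(x)|\le C\min\{1,x^{-1-\kappa}\}$ for $x>0$; see \cite[Section~XVII.6]{feller}. Since $\kappa>\gamma$, this is at most $Cx^{-1-\gamma}\min\{1,x\}$. By scaling,
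\begin{equation}\label{eq:density}
s_u(y)+u\,|\partial_us_u(y)|\le C\,\nu(y)\,u^\alpha\min\{1,yu^{-1/\kappa}\}.
\end{equation}
Put
\[
\varphi(y)=\min\{1,\ y^\gamma,\ y\delta^{\gamma-1}\},\qquad\psi(y)=\min\{1,y/\delta\}.
\]
With the convention $s_0=0$, it follows from \eqref{eq:density} that for $g=1,\ldots,N$,
\begin{equation}\label{eq:twobounds}
s_{g/N}\le C\varphi\,\nu,\qquad|s_{g/N}-s_{(g-1)/N}|\le CN^{-\alpha}g^{\alpha-1}\psi\,\nu .
\end{equation}
The first bound uses $\delta\le u^{1/\kappa}\le1$ for $u=g/N$. The second uses the estimate for $s_u$ when $g=1$, and the estimate for $\partial_us_u$ when $g\ge2$. Direct integration gives
\begin{equation}\label{eq:integrals}
\int_0^\infty\varphi\,\nu\,\ddr y\le C\log N,\qquad\int_0^\infty\psi\,\nu\,\ddr y\le CN^\alpha .
\end{equation}

\smallskip\noindent
\emph{The densities of $\Theta$.}
Write $A=\{a_1<\cdots<a_m\}$, and set $a_0=0$ and $e_0=0$. The increments of $f_{A,e}$ at the times $T_{a_j}$ are independent, with the laws of $\eta_{g_j/N}$, where
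\[
g_j=(a_j-e_{a_j})-(a_{j-1}-e_{a_{j-1}})\in\{0,\ldots,N\}.
\]
An increment vanishes only if $g_j=0$, which forces $a_j=a_{j-1}+1$. So, once the intervals $I_a$ containing actual jumps are specified, the number of possible pairs $(A,e)$ is bounded in terms of $k$. Each $T_a$ has density $N$ on $I_a$. In the notation of \eqref{eq:mecke}, the first bound in \eqref{eq:twobounds} gives
\begin{equation}\label{eq:thetalow}
|\theta_l|\le CN^l\prod_{j=1}^l\varphi(y_j),\qquad0\le l<k .
\end{equation}
A path with exactly $k$ jumps determines $A$, through $a_j=\lceil Nt_j\rceil$. The digit $e_{a_k}$ affects only the last jump. Summing over this digit first produces the factor $s_{g/N}(y_k)-s_{(g-1)/N}(y_k)$, with $g=a_k-a_{k-1}+e_{a_{k-1}}$. Hence $\theta_k=0$ unless $a_1<\cdots<a_k$, and in that case
\begin{equation}\label{eq:thetatop}
|\theta_k|\le CN^{k-\alpha}(a_k-a_{k-1})^{\alpha-1}\,\psi(y_k)\prod_{j=1}^{k-1}\varphi(y_j).
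\end{equation}

\smallskip\noindent
\emph{Domination by $\Pi$.}
For a set of jumps $\omega$, let
\[
X=\sum_{(t,y)\in\omega}\varphi(y),\qquad
V_a=\sum_{(t,y)\in\omega,\ t\in I_a}\psi(y),\qquad
Y=\Big(\sum_{a=1}^NV_a^2\Big)^{1/2}.
\]
By \eqref{eq:integrals}, $\E_\Pi[X]\le C\log N$ and
\[
\E_\Pi[Y^2]=\int\psi^2\nu\,\ddr y+\frac1N\Big(\int\psi\,\nu\,\ddr y\Big)^2\le CN^\alpha .
\]
For a large constant $C_0$, independent of $N$, the event
\[
G=\{X\le C_0\log N,\ \ Y\le C_0N^{\alpha/2},\ \ \sigma_1\le C_0\}
\]
therefore has $\Pi(G)\ge1/2$.

Suppose that some term of \eqref{eq:mecke} is nonzero at $\omega$. Then $\omega$ is obtained from an element of $G$ by adding at most $k$ jumps. As $\varphi,\psi\le1$, we have $X(\omega)\le C_0\log N+k$ and $Y(\omega)\le C_0N^{\alpha/2}+k$. Since $\alpha<1/2$, the Cauchy--Schwarz inequality gives $\sum_{g=1}^{N-a}g^{\alpha-1}V_{a+g}\le CY$ for every $0\le a<N$. Insert \eqref{eq:thetalow} and \eqref{eq:thetatop} into \eqref{eq:mecke}, and for $l=k$ sum over the last jump first. At such an $\omega$ we obtain
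\[
\left|\frac{\ddr(\Pi_G*\Theta)}{\ddr\Pi}\right|
\le C\sum_{l<k}(NX)^l+CN^{k-\alpha}X^{k-1}Y
\le CN^{k-\alpha/2}(\log N)^{k-1}=:\frac1{\pi_N}.
\]
At every other $\omega$ the density is zero. It follows that
\[
Q_N=\Pi+\pi_N\,\Pi_G*(\Lambda-\Theta)
\]
satisfies $Q_N\ge\pi_N\,\Pi_G*\Lambda\ge0$. Its $k$-dimensional marginals are those of $\Pi$, so it is a probability measure in $\W_k$. Applying \eqref{eq:mecke} also to $\Lambda$, we see that $Q_N$ is absolutely continuous with respect to $\Pi$.

\smallskip\noindent
\emph{The search cost.}
Each of the $N$ jumps of $f$ has the law of $\delta\eta_1$, and their sum is $\eta_1$. As in the proof of Proposition~\ref{prop:div}(i), there is a constant $c_0>0$ such that, with probability at least $1/2$, at least $N/2$ of these jumps are at least $c_0\delta$ and $f(1)\le1/c_0$.

If $n\ge N$, a cell contains at most two of the times $T_a$. The cells of the $N/8$ most popular items thus contain at most $N/4$ jumps of $f$. Hence, on a set of $(\Pi_G*\Lambda)$-measure at least $1/4$,
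\[
r_{N/8}\ge\frac{c_0N\delta/4}{C_0+1/c_0}=c\,N^{1-1/\kappa}.
\]
By Lemma~\ref{lem:static}, for all $n\ge N$,
\[
\E_{Q_N}[S_n^k]\ge c\,\pi_NN^{k+1-1/\kappa}\ge c\,N^{\rho'}(\log N)^{1-k}.
\]
Finally, let
\[
Q=\frac12\,\Pi+\sum_{i\ge3}\frac1{i(i-1)}\,Q_{2^i}.
\]
This law belongs to $\W_k$ and is equivalent to $\Pi$. For $n\ge8$, the term with $2^i\le n<2^{i+1}$ gives $\E_Q[S_n^k]\ge c\,n^{\rho'}(\log n)^{-k-1}$. This exceeds $n^\rho$ for large $n$.
\end{proof}

The right side of \eqref{eq:pathwise} does not depend on $n$. When $\gamma<1/(k+1)$ and $q=k$, it is finite $\Pi$-almost surely, and hence $Q$-almost surely. So in this example $\E[S_n^k\mid\xi]$ is bounded in $n$ for almost every path, and the divergence appears only after averaging over the weights.

It remains to study the value of the limit. Let $M_{l,n}=\E[S_n(S_n-1)\cdots(S_n-l+1)]$, which is the quantity denoted $M_{l,n}(0)$ in \cite{llp}. It is $l!$ times the expected number of sets of $l$ items that precede the requested one. The description of the list by exponential variables gives
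\begin{equation}\label{eq:factorial}
\E[S_n^k]=\sum_{l=1}^ka_l^{(k)}M_{l,n},\qquad
M_{l,n}=\sum_{i_0<\cdots<i_l}\E\left[\frac{h_l(w_{i_0},\ldots,w_{i_l})}{\xi_1}\right],
\end{equation}
where
\begin{equation}\label{eq:h}
\begin{split}
h_l(y_0,\ldots,y_l)
&=l!\sum_{i=0}^ly_i^2\int_0^\infty\edr^{-y_it}\prod_{j\ne i}(1-\edr^{-y_jt})\,\ddr t\\
&=l!\sum_{\emptyset\ne A\subset\{0,\ldots,l\}}(-1)^{|A|-1}\frac{\sum_{i\in A}y_i^2}{\sum_{i\in A}y_i}.
\end{split}
\end{equation}
In particular $0\le h_l\le l!\,(y_0+\cdots+y_l)$. The example in the next proposition alters the path on more disjoint intervals than there are observation times, an idea used for Brownian motion in \cite{fwy}.

\begin{prop}\label{prop:value}
Let $k\ge1$ and $\gamma<1/(k+1)$.
\begin{enumerate}
\item[(i)] If $\xi\in\W_{2k+3}$, then $\E[S_n^k]=\E_\Pi[S_n^k]$ for every $n$.
\item[(ii)] There are laws $Q_-,Q_+\in\W_{2k+2}$, with densities between $1/2$ and $3/2$ with respect to $\Pi$, such that
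\[
\lim_{n\to\infty}\E_{Q_-}[S_n^k]<\mu_k<\lim_{n\to\infty}\E_{Q_+}[S_n^k].
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) Each term of $M_{l,n}$ in \eqref{eq:factorial} involves $\xi$ only at time $1$ and at the endpoints of $l+1$ cells. So $M_{l,n}$ is constant on $\W_{2l+3}$.

(ii) Put $m=3k+4$ and let $0<\delta<1/2$ be small. For $i=1,\ldots,m$, let $T_i$ be uniform on $((2i-1)/(2m),i/m)$ and $Y_i$ uniform on $[1,1+\delta]$, all independent. For a vector $e$ of $2k+3$ binary digits $e_0,e_0',\ldots,e_k,e_k',e''$, let $f_e$ be the path with jumps at $T_1,\ldots,T_m$ of the following sizes. For $j=0,\ldots,k$, the jumps at $T_{3j+1}$, $T_{3j+2}$, $T_{3j+3}$ are
\[
Y_{3j+1}-\delta e_j,\qquad Y_{3j+2}+\delta(e_j+e_j'),\qquad Y_{3j+3}-\delta e_j',
\]
and the last jump is $Y_m+\delta e''$. Set $\Xi=\sum_e(-1)^{|e|}\operatorname{law}(f_e)$.

The digits $e_j$, $e_j'$ and $e''$ affect the path only on $[T_{3j+1},T_{3j+2})$, $[T_{3j+2},T_{3j+3})$ and $[T_m,1]$, respectively. These $2k+3$ intervals are disjoint, so any $2k+2$ times miss one of them. Condition on the $T_i$ and $Y_i$ and sum over the corresponding digit. This shows that the $(2k+2)$-dimensional marginals of $\Xi$ vanish.

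Let $G$ be the event that no jump exceeds $1/2$, so that $\Pi(G)>0$. All jumps of $f_e$ lie in $(1/2,3)$. Hence \eqref{eq:mecke}, applied to $\Xi$, has at most one nonzero term, and this term is bounded. For real $u$ close enough to $0$, the measure $Q^u=\Pi+u\,\Pi_G*\Xi$ is therefore a law in $\W_{2k+2}$ with density between $1/2$ and $3/2$. By the proof of (i), $M_{l,n}$ is the same under $Q^u$ and $\Pi$ for $l<k$.

To find the change in $M_{k,n}$, take $n>2m$, so that the $T_i$ lie in distinct cells. Consider the path $\sigma+f_e$, with $\sigma$ independent of the $T_i$ and $Y_i$. Its total weight is $W+\delta e''$, where $W=\sigma_1+\sum_iY_i$. A set of $k+1$ cells contributes to the alternating sum over $e$ only if its weights depend on all the $2k+2$ digits $e_j,e_j'$. The cells containing the times $T_{3j+2}$ depend on two of these digits each, and every other cell on at most one. So the only contributing set consists of the cells containing $T_2,T_5,\ldots,T_{3k+2}$. As $a_k^{(k)}=1$, we get
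\begin{equation}\label{eq:shift}
\E_{Q^u}[S_n^k]-\E_\Pi[S_n^k]
=u\,\E\left[\one_G(\sigma)\Big(\frac1W-\frac1{W+\delta}\Big)\,
\Delta_0^2\cdots\Delta_k^2\,h_k(y_0,\ldots,y_k)\right].
\end{equation}
Here $\Delta_j$ is the forward difference of step $\delta$ in the variable $y_j$, and $y_j$ is $Y_{3j+2}$ plus the increment of $\sigma$ over the cell containing $T_{3j+2}$. Almost surely $\sigma$ is continuous at $T_{3j+2}$, so $y_j\to Y_{3j+2}$ as $n\to\infty$. The integrand is bounded, since $W\ge1$, $\sum_jy_j\le W$, and $h_k$ is at most $k!$ times the sum of its arguments. We may thus pass to the limit under the expectation.

Only the term $A=\{0,\ldots,k\}$ in \eqref{eq:h} depends on all the variables. Put $v=y_0+\cdots+y_k$ and $g(v)=(2k)!\,v^{-2k-1}$, the derivative of order $2k$ of $1/v$. Then
\[
\partial_0^2\cdots\partial_k^2\,h_k=(-1)^kk!\sum_{i=0}^k\big[y_i^2g''(v)+4y_ig'(v)+2g(v)\big].
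\]
At $y_0=\cdots=y_k=1$ this equals
\[
(-1)^{k+1}\,\frac{2k\cdot k!\,(2k)!}{(k+1)^{2k+1}}\ne0 .
\]
Choose $\delta$ so small that this derivative keeps a strict sign on $[1,1+3\delta]^{k+1}$. The iterated difference then has that sign on $[1,1+\delta]^{k+1}$. Hence the expectation in \eqref{eq:shift} has a nonzero limit. By Theorem~\ref{thm:llp}, the two signs of $u$ give $Q_-$ and $Q_+$.
\end{proof}

Propositions~\ref{prop:div}--\ref{prop:value} combine to give the main result.

\begin{thm}\label{thm:main}
Let $k\ge1$ be an integer and $\gamma\in(0,1)$. Let the request probabilities be the normalized increments of $\xi$ over $n$ equal subintervals of $[0,1]$.
\begin{enumerate}
\item[(a)] If $\gamma\ge1/(k+1)$, then $\E[S_n^k]\to\infty$ for every $\xi\in\W_d$ if and only if $d\ge2$.
\item[(b)] If $\gamma<1/(k+1)$, then $\E[S_n^k]$ has a finite limit for every $\xi\in\W_d$ if and only if $d\ge k+1$.
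\item[(c)] If $\gamma<1/(k+1)$, then $\E[S_n^k]\to\mu_k$ for every $\xi\in\W_d$ if and only if $d\ge2k+3$.
\end{enumerate}
The thresholds in (b) and (c) are unchanged if the law of $\xi$ is also required to be equivalent to that of the $\gamma$-stable subordinator.
\end{thm}

\begin{proof}
For $\xi\in\W_2$, Proposition~\ref{prop:div}(i) gives
\[
\E[S_n^k]\ge\sum_{m\ge1}m^{k-1}\PP(S_n\ge m)\ge c\sum_{1\le m\le n/4}m^{k-1/\gamma},
\]
which diverges when $\gamma\ge1/(k+1)$. Together with Proposition~\ref{prop:div}(ii), this proves (a). Part (b) follows from Proposition~\ref{prop:upper} with $q=k$ and $d=k+1$, and from Proposition~\ref{prop:example}. Part (c) follows from Proposition~\ref{prop:value} and Theorem~\ref{thm:llp}. The examples used for (b) and (c) are equivalent to $\Pi$.
\end{proof}

For example, Kingman's criterion $\gamma<1/2$ for a finite limiting mean holds as soon as the two-dimensional marginals are stable. His value
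\[
\mu_1=\frac\gamma{1-2\gamma}
\]
is guaranteed by the five-dimensional marginals, but not by the four-dimensional ones. For the second moment, the criterion $\gamma<1/3$ requires dimension exactly three, and the value
\[
\mu_2=\frac{\gamma(1+\gamma)}{(1-2\gamma)(1-3\gamma)}
\]
requires dimension exactly seven.

Propositions~\ref{prop:div} and~\ref{prop:upper} also apply to real orders $q>0$. If $d\ge1/\gamma$ and $\xi\in\W_d$, they show that $\E[S_n^q]$ is bounded if and only if $q<1/\gamma-1$. For $2\le d<1/\gamma$ we have not determined the exact range of non-integer orders that are bounded throughout $\W_d$.

\end{document}
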